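\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\lcm}{lcm}

\title{Minimizing Cache Misses under Freshness Constraints and Independent Requests:\\ An Efficient Approximation Scheme\\ and Strong NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite cache of unit-size contents, each of which may be served only up to a content-specific age. Requests are independent with known popularities. For every $\eps>0$, we construct a policy whose steady-state miss probability is at most $1+\eps$ times that of the best online policy with the same cache size. The cache size, popularities and freshness specifications are arbitrary. The running time is a fixed polynomial in the input length times a very large function of $\eps$ alone. For each fixed $\eps$, a fraction $1-\eps$ of the optimal hit probability can also be attained in polynomial time. Conversely, we prove that it is NP-hard to approximate the optimal hit probability for $n$ contents within an additive error $n^{-2}$. Thus the miss probability has an efficient polynomial-time approximation scheme but, unless $\mathrm{P}=\mathrm{NP}$, no fully polynomial one. We also show that a simple popularity-based policy comes within a factor $1+\eps$ of the optimal miss probability when it is given $O(\eps^{-3})$ additional cache positions, however large the cache is.
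\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{cache} that serves sensor readings, prices or other perishable data loses its contents in two ways. It evicts them when space runs out, and it cannot use them once they are older than the requester will accept. If only the first effect is present and requests are independent, it is optimal to evict the least popular content \cite{ADU}. If only the second is present, each content can be treated on its own. The difficulty lies in their interaction. An expiry frees a position, but the expired content may soon claim it again. An eviction wastes the remaining life of a copy, and it also moves all later expiries of that content.

Poojary, Moharir and Jagannathan \cite{PMJ} formulated this problem under the Independent Reference Model (IRM). They bounded the hit probability of every policy by that of an infinite cache. They showed that the Least Popular (LP) policy has hit probability tending to one for Zipf exponents above one, when both the cache size and a common freshness specification grow. They also proposed the Least Expected Hits (LEH) heuristic and supported it by simulations.

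Behind these results is a question that they leave open: how well can a given finite cache do, and how can a policy that does this well be found? Dynamic programming is not an efficient answer, since the state contains the age of every cached copy. A hit probability close to one is not an answer either, since the back-end load is proportional to the \emph{miss} probability. In this paper we solve the problem to any prescribed relative accuracy on every instance, and we prove that solving it exactly is NP-hard.

\subsection{Related Work}

Paging with expiration times has been studied through competitive analysis \cite{Kimbrel,Gopalan}, where the benchmark knows the future requests. The stochastic literature has considered transient sensor data \cite{Fatale} and models in which staleness incurs a cost. For the latter, \cite{Abolhassani,Swift} relax the cache constraint to a probabilistic or an average one, and \cite{Koley} derives a Whittle index policy and evaluates it numerically. For loss systems, which are closely related, linear programming gives policies that earn a fraction of the optimal reward tending to one with the capacity \cite{Levi}. Such a guarantee does not give an arbitrarily small error at a fixed capacity, or a small relative error in the lost reward. We know of no earlier approximation scheme or hardness result for the model of \cite{PMJ}. The hardness of general restless bandits \cite{PT} relies on freely chosen transition laws, which this model does not offer.

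Our scheme borrows a general plan from approximation schemes for Bayesian selection \cite{Anari} and matching queues \cite{AAS}: model a small part of the system exactly and describe the rest by averages. It also uses the shifting argument of \cite{HM}. The obstacle here is that the cache cannot be assumed small. An arbitrarily large cache may have only a few contents absent at a time, and then every eviction matters.

The closest deterministic problem is pinwheel scheduling, which was recently shown to have an approximation scheme and to be NP-hard \cite{KM}, and then to be PSPACE-complete \cite{Fotakis}. Our reduction encodes a graph in the prime factors of periods, an idea familiar from periodic scheduling and joint replenishment \cite{BarNoy,CHY}. In our setting every fetch occurs at a random time, so the periodic structure has to be enforced against all adaptive policies.

\subsection{Our Contributions}

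All results concern one cache, unit-size contents and IRM requests with known popularities. The benchmark is the best online policy.
\begin{itemize}
\item[$(i)$] We show that a simple policy with $O(\eps^{-3})$ additional positions is within a factor $1+\eps$ of the optimal miss probability (Theorem~\ref{thm:tp}). This determines the optimal miss probability to first order for Zipf requests and any freshness profile, when the cache size and the number of contents that do not fit both grow.
\item[$(ii)$] Our main result removes the additional positions. We give an efficient polynomial-time approximation scheme for the miss probability (Theorem~\ref{thm:miss}).
\item[$(iii)$] We give an approximation scheme for the hit probability that runs in polynomial time for each fixed accuracy (Theorem~\ref{thm:hit}).
\item[$(iv)$] We prove that computing the optimum is strongly NP-hard when freshness specifications may differ between contents (Theorem~\ref{thm:hard}). Hence neither scheme can be made fully polynomial unless $\mathrm{P}=\mathrm{NP}$.
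\end{itemize}

\subsection{Organisation}

Sections~\ref{sec:model} and~\ref{sec:metrics} fix the model and the metrics. Section~\ref{sec:tp} treats popularity-based policies, Section~\ref{sec:scheme} presents the approximation schemes, and Section~\ref{sec:hard} presents the hardness result. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:end} concludes.

\section{System Model}\label{sec:model}

We use the model of \cite{PMJ}.

\subsection{Server and Storage Model}
A front-end server has a cache with $m\ge1$ \emph{positions}. There are $n>m$ contents, each of which occupies one position. The back-end can supply a new copy of any content at any time.

\subsection{Request Arrival Model}
One request arrives in each time \emph{slot}. The requests $X_1,X_2,\ldots$ are independent, with $\Prob(X_t=i)=p_i$ and $p_1\ge\cdots\ge p_n>0$. Content $i$ has an integer freshness specification $F(i)\ge1$. We call $L_i=F(i)-1$ its \emph{lifetime}: a copy fetched in slot $t$ is fresh in slots $t+1,\ldots,t+L_i$. This is the convention under which the hit-rates in \cite{PMJ} are derived.

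\subsection{Service Model}
A content is \emph{present} if the cache holds a fresh copy of it, and \emph{absent} otherwise. A request for an absent content is a miss, and a fetch takes place exactly on a miss. After each slot, a policy keeps at most $m$ of the available copies, including the one just fetched. It knows the parameters, and it may use the past and randomization.

For the analysis we also allow \emph{extended} policies. Between slots $t$ and $t+1$, such a policy may \emph{preload} a content, which produces the same copy as a fetch in slot $t$. Its \emph{cost} is the number of misses plus the number of preloads. A policy without preloads is called \emph{ordinary}. The classical reduction to demand paging \cite{ADU} survives the freshness constraints.

\begin{lemma}\label{lem:lazy}
Every extended policy can be simulated by an ordinary policy whose misses on each content never exceed the cost of the extended policy on that content. The ordinary policy keeps every missed content for which it has room, and it evicts a fresh copy only to make room for a missed content. The same holds if the ordinary policy is given longer lifetimes.
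\end{lemma}

Consequently every policy constructed below can be run within the freshness-aware template of \cite[Algorithm~2]{PMJ}.

\section{System Performance Metrics}\label{sec:metrics}

The miss probability of a policy is the limit superior of its expected number of misses per slot, and its hit probability is the complement. We write $M^*$ and $H^*=1-M^*$ for the optimal values. By Lemma~\ref{lem:lazy}, $M^*$ is also the optimal cost per slot of an extended policy.

The \emph{rate} of a quantity is its long-run expected total per slot. The optimum is attained by a policy with finitely many states, and all policies that we construct are of this kind, so the rates exist. We write $|I|$ for the binary length of an instance with rational popularities.

A content that has a position \emph{dedicated} to it alternates between $L_i$ slots of presence and a geometric wait of mean $1/p_i$. Its probabilities of presence and absence, and its miss rate, are therefore
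\begin{equation}
x_i=\frac{p_iL_i}{1+p_iL_i},\qquad z_i=1-x_i,\qquad r_i=p_iz_i=\frac{1}{L_i+1/p_i}.
\end{equation}
Here $x_i$ is the universal upper bound on the hit-rate in \cite{PMJ}.

\section{Performance of popularity-based policies}\label{sec:tp}

\subsection{A Lower Bound that accounts for the cache size}

Imposing the cache constraint only on average gives the fractional knapsack problem
\begin{equation}\label{eq:phi}
\Phi(m)=\min\Big\{\sum_i p_i(1-y_i):\ 0\le y_i\le x_i,\ \sum_i y_i\le m\Big\}.
\end{equation}
In steady state the LP policy dedicates its positions to contents $1,\ldots,m$. Its miss probability is
\begin{equation}
\mu=\sum_{i\le m}r_i+\sum_{i>m}p_i .
\end{equation}

\begin{prop}\label{prop:basic}
Every extended policy has cost rate at least $r_i$ on content $i$. Moreover,
\[
\Phi(m)\le M^*\le\mu\le2\Phi(m).
\]
\end{prop}

\subsection{Truncated Popularity (TP) Policy}

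Let $0<\eps\le1$ and $s=\lceil\eps^{-3}\rceil+2$, and suppose that $m>s$.

\medskip
\noindent\textbf{TP Definition:}
\begin{enumerate}
\item Let $k$ be the least index with $\sum_{i\le k}(x_i+\eps z_i)\ge m-s$, or $k=n$ if there is none.
\item Simulate a \emph{virtual} cache with a dedicated position for each $i\le k$. Put $Y_i=1$ if $i$ is present there or if $p_i>\Phi(m-s)$, and $Y_i=0$ otherwise.
\item Among the first $m$ indices $i\le k$ with $Y_i=1$, hold those that are present in the virtual cache, preloading when necessary.
\item Remove the preloads by Lemma~\ref{lem:lazy}.
\end{enumerate}

\begin{theorem}\label{thm:tp}
If $m>s$, the TP policy has miss probability at most $(1+3\eps)\,\Phi(m-s)$. In particular, it is within a factor $1+3\eps$ of every policy for a cache with $m-s$ positions.
\end{theorem}

The allowance $s$ does not grow with $m$, although the occupancy of the virtual cache may fluctuate by order $\sqrt m$. Large fluctuations require many popular contents to be absent, and then the unavoidable misses are large as well.

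\begin{cor}\label{cor:zipf}
Let $p_i\propto i^{-\beta}$ for a fixed $\beta\ge0$. If $m\to\infty$ and $n-m\to\infty$, then $M^*/\Phi(m)\to1$, uniformly over all freshness specifications.
\end{cor}

\section{Near-optimal policies for every cache size}\label{sec:scheme}

We now state the main result. It needs neither additional positions nor a scaling regime.

\begin{theorem}\label{thm:miss}
There is an algorithm that, given an instance of the model of Section~\ref{sec:model} and $\eps\in(0,1)$, runs in time $f(\eps)\,|I|^{O(1)}$ and returns
\begin{itemize}
\item[$(a)$] a number within $\eps M^*$ of $M^*$, and
\item[$(b)$] a randomized policy for the given cache size with miss probability at most $(1+\eps)M^*$.
\end{itemize}
The policy takes expected time $f(\eps)\,|I|^{O(1)}$ per request. The exponent is an absolute constant, and $f$ is doubly exponential in a polynomial of $1/\eps$.
\end{theorem}

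The proof shows that, whenever TP does not already suffice, the optimization needs the ages of only a bounded number of contents. Each of the other contents must be fetched again before it expires, but it has a long time in which this can happen. An eviction that the cache needs anyway can be aimed at a content whose refresh is due. A class of such contents therefore costs the \emph{larger} of its eviction rate and its expiry rate, instead of their sum.

Theorem~\ref{thm:miss} also controls the relative error in $H^*$ unless $H^*$ is small. The next theorem covers that case too.

\begin{theorem}\label{thm:hit}
For every fixed $\eps\in(0,1)$, there is a polynomial-time algorithm that returns a number within $\eps H^*$ of $H^*$ and a policy with hit probability at least $(1-\eps)H^*$. The degree of the polynomial depends on $\eps$.
\end{theorem}

\section{Hardness of exact optimization}\label{sec:hard}

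\begin{theorem}\label{thm:hard}
It is NP-hard to approximate $H^*$ within an additive error $n^{-2}$. This holds even if the contents are listed individually, and every $F(i)$ and a common denominator of the $p_i$ are at most $n^2$. Hence, unless $\mathrm{P}=\mathrm{NP}$, neither $H^*$ nor $M^*$ has a fully polynomial-time approximation scheme.
\end{theorem}

In the hard instances, very popular contents with long lifetimes behave like clocks whose phases the policy can set. The cache gains a little whenever two of them expire together, and choosing which clocks to synchronize is a graph partitioning problem.

An optimal policy has at most $tM^*+m$ expected misses in the first $t$ slots. The theorem rules out an efficient rule with any comparable guarantee.

\begin{cor}\label{cor:policy}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm takes an instance as input, uses time $|I|^{O(1)}$ per request, and has at most $tM^*+|I|^{O(1)}$ expected misses in the first $t$ slots for all instances and all $t$.
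\end{cor}

\section{Proof of main results}\label{sec:proofs}

We sometimes restrict attention to a subset of the contents. A slot in which none of them is requested is then called \emph{idle}. The first subsection applies to instances with idle slots as well.

\subsection{Proofs of Lemma~\ref{lem:lazy} and Proposition~\ref{prop:basic}}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
Run the extended policy in simulation. After a real miss on $i$, keep $i$ if there is room. If there is no room and the simulated policy will hold $i$ in the next slot, evict a content that it will not hold. Such a content exists because the two caches have the same size. Otherwise discard $i$.

Each simulated miss or preload of $i$ opens a period that lasts until the resulting copy is given up or replaced. Every request for $i$ lies in such a period. After its first real miss in a period, $i$ has a real copy that is at least as new as the simulated one, and this copy is not evicted during the period. So each period contains at most one real miss on $i$.
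\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Let $c_i$ be the cost rate on content $i$ and $y_i$ the fraction of slots in which it is present. Then $c_i\ge p_i(1-y_i)$. Each unit of cost buys at most $L_i$ slots of presence, so $y_i\le c_iL_i$. Together these give $c_i\ge r_i$. Hence $(1-c_i/p_i)^+\le\min\{x_i,y_i\}$ is feasible in \eqref{eq:phi}, and $\sum_ic_i\ge\Phi(m)$. Finally, $\Phi(m)$ is at least $\sum_ir_i$ and at least $\sum_{i>m}p_i$, which gives $\mu\le2\Phi(m)$.
\end{proof}

We also record the optimality equation. A state is a vector $\sigma\in\prod_i\{0,\ldots,L_i\}$ of remaining lifetimes. It is \emph{admissible} if its number of positive entries is at most the cache size. From any state $\sigma$, an extended policy can move to any admissible $u$ at cost $c(\sigma,u)=|\{i:u_i>\sigma_i\}|$, since a lifetime can be shortened by discarding the copy early. Let $R(u)=\sum_{i:u_i=0}p_i$. Let $u^-$ be obtained by lowering each positive entry of $u$ by one. The random next state $u^+$ equals $u^-$, except that entry $i$ becomes $L_i$ if $i$ is missed.

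This is a finite Markov decision process with the same actions in every state. Its optimal cost rate $g$ therefore does not depend on the initial state. By \cite[Chapters~8--9]{Puterman}, $g$ is attained by a stationary policy, and there is a function $W$ with
\begin{equation}\label{eq:acoe}
g+W(\sigma)=\min_{u\ \text{admissible}}\big\{c(\sigma,u)+R(u)+\E W(u^+)\big\}.
\end{equation}
Since $c$ satisfies the triangle inequality,
\begin{equation}\label{eq:lip}
W(\sigma)\le c(\sigma,\sigma')+W(\sigma')\qquad\text{for all states }\sigma,\sigma'.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tp}}

Different contents are dependent, since only one is requested in each slot. The following lemma handles this.

\begin{lemma}\label{lem:var}
If $f_i$ is a function of the indicators $\mathbf 1\{X_1=i\},\ldots,\mathbf 1\{X_t=i\}$, then $\Var\big(\sum_if_i\big)\le2\sum_i\Var f_i$.
\end{lemma}
\begin{proof}
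Reveal the requests one at a time. When a request $X$ is revealed, the conditional expectation of $f_i$ changes by $a_i(\mathbf 1\{X=i\}-p_i)$, where $a_i$ is determined by the past. The sum of these changes has conditional variance
\[
\sum_{i<j}p_ip_j(a_i-a_j)^2\le2\sum_ip_i(1-p_i)a_i^2 .
\]
The right side is twice the sum of their conditional variances. Take expectations and sum over the requests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tp}]
Write $\Phi=\Phi(m-s)$, $D=\sum_{i\le k}z_i$ and $N_j=\sum_{i\le j}Y_i$. All estimates are taken as the slot index tends to infinity, so that $i$ is virtually present with probability $x_i$. Call a content \emph{hidden} if it is virtually present but not held. The cost consists of virtual misses, requests for hidden contents, and preloads.

\emph{Virtual misses.} If the threshold defining $k$ is never reached, their rate is $\sum_ir_i\le\Phi$. Otherwise let $y$ attain $\Phi$. Since $y_i\le x_i$ and the popularities decrease,
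\[
\sum_ip_iy_i-\sum_{i\le k}p_ix_i\le p_k\Big(\sum_iy_i-\sum_{i\le k}x_i\Big)\le\eps p_kD\le\eps\sum_{i\le k}r_i\le\eps\Phi .
\]
So their rate is at most $(1+\eps)\Phi$.

\emph{Hidden contents.} The minimality of $k$ gives $\sum_{i\le k}x_i\le m-s+1-\eps D$. The contents with $p_i>\Phi$ have $\sum z_i\le1$, because $\sum_ip_iz_i\le\Phi$. Hence
\begin{equation}\label{eq:gap}
m-\E N_j\ge\eps^{-3}+\eps D,\qquad\Var N_j\le2\sum_{i\le j}z_i\qquad(j\le k),
\end{equation}
where the second bound is Lemma~\ref{lem:var}. The total popularity of the hidden contents is $\sum_{j\le k}(p_j-p_{j+1})(N_j-m)^+$, with $p_{k+1}$ read as zero. Since $(a-b)^+\le a^2/(4b)$ for $b>0$, its mean is at most
\[
\frac{\eps^3}{2}\sum_{j\le k}(p_j-p_{j+1})\sum_{i\le j}z_i=\frac{\eps^3}{2}\sum_{i\le k}r_i\le\frac{\eps^3}{2}\Phi .
\]

\emph{Preloads.} Each preload can be charged to an earlier occasion on which that content became hidden. At most one content becomes hidden in a slot, and only if $N_k\ge m$ and some $i\le k$ with $Y_i=0$ is requested. So the preload rate is at most $\E[S\,\mathbf 1\{N_k\ge m\}]$, where $S=\sum_{i\le k}p_i(1-Y_i)$. We have $\E S\le\Phi$. Only contents with $p_i\le\Phi$ contribute to $S$, so Lemma~\ref{lem:var} gives $\Var S\le2\Phi^2$. By \eqref{eq:gap} and Chebyshev's inequality,
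\[
\Prob(N_k\ge m)\le\frac{2D}{(\eps^{-3}+\eps D)^2}\le\frac{\eps^2}{2}.
\]
The Cauchy--Schwarz inequality bounds the preload rate by $\sqrt{3/2}\,\eps\Phi$. The three rates add up to at most $(1+3\eps)\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
From an optimizer of $\Phi(m)$, remove $s$ units of the mass on indices above $m-s$, or all of that mass if there is less. The result is feasible for size $m-s$, so
\begin{equation}\label{eq:shift}
\Phi(m-s)\le\Phi(m)+s\,p_{m-s}.
\end{equation}
For fixed $s$ and $j$ we have $p_{m+j}/p_{m-s}\to1$. Thus $p_{m-s}=o\big(\sum_{i>m}p_i\big)=o(\Phi(m))$. Apply Theorem~\ref{thm:tp} and then let $\eps\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:miss}}

\textsc{Proof Outline}:
\begin{itemize}
\item[1.] Either TP is near-optimal, or the unpopular contents can be dropped so that all but a bounded number of the others fit in the cache.
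\item[2.] Very popular contents can be given dedicated positions. After rounding, a bounded number of popularities remain.
\item[3.] A bounded number of the remaining contents have short lifetimes. We write a linear program that tracks their ages and only counts the others.
\item[4.] The value of this program is essentially a lower bound on the optimum, and a real policy essentially attains it.
\end{itemize}

The second item needs care. A very popular content is rarely absent, but a policy might use its brief absences to postpone eviction decisions. The next lemma shows that little is gained in this way.

\begin{lemma}\label{lem:pin}
Let a cache of size $m$ serve $m+d$ contents. Split them into sets $P$ and $Q$, where $|P|\le m$ and all popularities in $Q$ are at most $\bar p$. Suppose that an extended policy has cost rate $c_Q$ on $Q$, and that some member of $P$ is absent in a fraction $a$ of the slots. Then the optimal cost rate for $Q$ alone, with $m-|P|$ positions, is at most $c_Q+d\bar pa$.
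\end{lemma}
\begin{proof}
Let $g$ and $W$ solve \eqref{eq:acoe} for $Q$ with $m'=m-|P|$ positions. We claim that every state $u$ satisfies
\begin{equation}\label{eq:over}
g+W(u)\le R(u)+\E W(u^+)+d\bar p\,\mathbf 1\{u\text{ is not admissible}\}.
\end{equation}
For admissible $u$ this follows from \eqref{eq:acoe}. Otherwise let $v$ be a minimizer in \eqref{eq:acoe} at the state $u^-$. Set entries of $u$ to zero, but none at which $v$ is positive, until exactly $m'$ positive entries remain. Call the result $\tilde u$. Then $R(\tilde u)\le d\bar p$. Also $c(\tilde u^-,v)=c(u^-,v)$, so $W(\tilde u^-)\le W(u^-)$. Using \eqref{eq:lip} three times,
\begin{align*}
g+W(u)&\le g+W(\tilde u)\le R(\tilde u)+\E W(\tilde u^+)\le d\bar p+W(\tilde u^-)\\
&\le d\bar p+W(u^-)\le d\bar p+R(u)+\E W(u^+).
\end{align*}
This proves \eqref{eq:over}.

Let $\sigma_t$ and $u_t$ be the states of the given policy, restricted to $Q$, before and after its decision for slot $t$. By \eqref{eq:lip}, $W(\sigma_t)\le c(\sigma_t,u_t)+W(u_t)$. The state $u_t$ can fail to be admissible only when a member of $P$ is absent. Combine this with \eqref{eq:over}, take expectations and average over $t$. The terms in $W$ telescope, leaving $g\le c_Q+d\bar pa$.
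\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:miss}]
We may take $1/\eps$ to be an integer that is at least $4$. Since $\mu\le2M^*$, it is enough to obtain errors $O(\eps\mu)$ with absolute constants. Throughout, $\mu$ refers to the original instance, and \emph{bounded} means bounded by a function of $\eps$. Let $s=\eps^{-3}+2$.

\medskip
\emph{Step 1: unpopular contents.} If $m>s$ and $p_{m-s}\le\eps\mu/s$, return the number $\Phi(m)$ and the TP policy. They are accurate enough by Theorem~\ref{thm:tp} and \eqref{eq:shift}.

Otherwise, under an optimal policy the contents with indices above $m-s$ occupy at most $2s/\eps$ positions on average. This is clear if $m\le s$. If $m>s$, the mean number of absent contents among the first $m-s$ is at most $M^*/p_{m-s}\le s/\eps$, which leaves at most $s+s/\eps$ positions for the rest.

Drop every content with popularity below $p_{\min}=\eps^2\mu/(2s)$, so that it is never cached. These contents have indices above $m-s$, so this raises the optimum by at most $\eps\mu$. Their misses are now a known constant, and we treat their slots as idle. A policy loses no information by this, since it can draw the identities of such requests itself.

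If at most $m$ contents remain, dedicate a position to each and return the resulting miss probability. Otherwise $m+d$ contents remain. Since $d\,p_{\min}\le\sum_{i>m}p_i\le\mu$, we have $1\le d\le2s/\eps^2$.

\medskip
\emph{Step 2: very popular contents.} Let $J=2s/\eps^3$, and let $P_j=\{i:p_i>2^j\mu\}$ for $1\le j\le J$. Since $p_{m+1}\le\mu$, we have $|P_j|\le m$. Take an optimal policy for the remaining contents, with presence probabilities $y_i$. Let $a_j$ be the fraction of slots in which a member of $P_j$ is absent. Then
\[
\sum_{j=1}^J2^j\mu\,a_j\le\sum_i(1-y_i)\sum_{j\ge1:\,2^j\mu<p_i}2^j\mu\le2\sum_ip_i(1-y_i)\le2\mu .
\]
Hence $d\,2^j\mu\,a_j\le2\eps\mu$ for some $j$. By Lemma~\ref{lem:pin} and Proposition~\ref{prop:basic}, dedicating positions to $P_j$ raises the optimum by at most $2\eps\mu$. The same is then true of its subset $P_J$. We dedicate positions to $P_J$ and remove these contents and positions.

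\medskip
\emph{Step 3: rounding.} Round each remaining popularity down to a number of the form $p_{\min}(1+\eps)^j$. The optimum does not increase: a policy can fabricate the removed requests in idle slots and replace fabricated misses by preloads. Conversely, a policy for the rounded instance can be run on the unrounded one by ignoring each request with the appropriate probability. Its preloads are unchanged, and its miss rate grows by a factor of at most $1+\eps$.

From now on $p_i$ and $r_i$ refer to the rounded instance. For a bounded integer $K$, it has the following properties:
\begin{itemize}
\item there are at most $K$ distinct popularities, all in $[\mu/K,K\mu]$;
\item the number of contents exceeds the cache size by $d\le K$;
\item its optimal cost rate $M'$ satisfies $\sum_ir_i\le M'\le\mu$.
\end{itemize}
It remains to estimate and attain $M'$ within $O(\eps\mu)$.

\medskip
\emph{Step 4: a time scale.} Let $\Lambda=K^6/\eps^2$, and consider the $1/\eps$ values
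\[
T=\lceil K/(\eps\mu)\rceil\,(\Lambda/\eps^2)^j,\qquad0\le j<1/\eps .
\]
The corresponding intervals $(\eps T,\Lambda T/\eps]$ are disjoint. Choose $T$ so that the contents with lifetimes in its interval have $\sum r_i\le\eps\mu$, and call these contents \emph{intermediate}. Then $T\mu$ is bounded, $T\mu\ge K/\eps$, and $1/p_i\le\eps T$ for all $i$.

Call a content \emph{short} if $L_i\le\eps T$, and \emph{long} otherwise. A short content has $r_i\ge1/(2\eps T)$, so the number $n_0$ of short contents satisfies
\begin{equation}\label{eq:short}
n_0\le2\eps T\mu,\qquad(n_0+d)/T\le3\eps\mu .
\end{equation}
Group the long contents into classes $j=1,2,\ldots$ by popularity. Let $\rho_j$ be the sum of $r_i$ over class $j$.

\medskip
\emph{Step 5: the core process.} We define a Markov decision process of bounded size, which has no preloads.

Long contents never expire in this process. Its state records only the number $o_j$ of absent contents in each class.

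Short contents age on a random clock, which ticks independently after each slot with probability $\kappa=\min\{1,b\mu\}$. Here $b$ is a bounded integer with $K(1+\sqrt{bT\mu+1})\le\eps b$. A new copy of $i$ lasts for $\ell_i=\lceil\kappa L_i\rceil\le bT\mu+1$ ticks, and the state records how many remain. The life $\tau_i$ of the copy, measured in slots, is a sum of $\ell_i$ geometric variables of mean $1/\kappa$. If $\kappa=1$, then $\tau_i=L_i$. Otherwise $\E|\tau_i-L_i|\le(1+\sqrt{\ell_i})/\kappa$. In both cases
\begin{equation}\label{eq:tick}
p_i\,\E|\tau_i-L_i|\le\eps .
\end{equation}

A miss makes the requested content present. An action, taken before each slot, discards short contents and raises the numbers $o_j$. It must leave at least $d$ contents absent in total, while keeping $\sum_jo_j\le d$. Finally, after each slot a \emph{reset} occurs independently with probability $1/T$. It makes all contents present and new, at no cost, before the next action.

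Consider the usual polytope of stationary state-action frequencies: nonnegative vectors of total mass one that satisfy the balance equations. The miss rates $\nu_0$ of the short contents and $\nu_j$ of class $j$ are linear on this polytope. By linear programming we compute
\begin{equation}\label{eq:lp}
\Psi=\min\Big\{\nu_0+\sum_{j\ge1}\max(\nu_j,\rho_j)\Big\}.
\end{equation}
The program has boundedly many variables and constraints, and its coefficients have length at most $f(\eps)|I|^{O(1)}$.

\medskip
\emph{Step 6: $\Psi\le(1+\eps)M'$.} Take an optimal policy for the rounded instance, with cost rates $c_i\ge r_i$. Apply Lemma~\ref{lem:lazy}, giving infinite lifetimes to the long contents. The resulting policy $\pi$ has miss rate at most $c_i$ on content $i$. While more than $d$ long contents are absent, its cache has room, so it evicts nothing and keeps every missed content. An eviction leaves exactly $d$ contents absent. Hence, after a finite expected time, at most $d$ long contents are ever absent.

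From that time on, let the core process follow $\pi$ by discarding whatever $\pi$ does not hold. These actions are allowed, and the long contents have the same misses as under $\pi$. A short copy held by $\pi$ is missing from the core process for at most $|\tau_i-L_i|$ slots. The variable $\tau_i$ is independent of the past at the time of the fetch. By \eqref{eq:tick}, each fetch therefore causes at most $\eps$ additional expected misses.

The limiting state-action frequencies satisfy the balance equations. They have $\nu_0\le(1+\eps)\sum_{i\text{ short}}c_i$, and both $\nu_j$ and $\rho_j$ are at most the sum of $c_i$ over class $j$. This proves the claim.

\medskip
\emph{Step 7: a policy of cost $\Psi+O(\eps\mu)$.} An optimizer of \eqref{eq:lp} gives a stationary randomized policy for the core process, together with a stationary distribution. Our extended policy simulates this process from that distribution, drawing the ticks and resets itself. Initially and after each reset, it preloads what is needed to match the state chosen by the next action. A reset requires at most $n_0+d$ preloads, so resets cost at most $3\eps\mu$ per slot by \eqref{eq:short}.

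A short content is held as long as the core process holds it and the real copy is fresh. By \eqref{eq:tick}, the short contents have miss rate at most $\nu_0+\eps(\nu_0+n_0/T)$.

In class $j$, exactly $o_j$ contents are absent, so the miss rate is $\nu_j$. A held long copy that is about to become stale is replaced by a preload. For an intermediate content this happens at rate at most $1/L_i\le2r_i$, which adds at most $2\eps\mu$ in total.

For the other long contents we choose the evictions with care. Divide time into blocks of $B=\Lambda T$ slots. These contents have $L_i>B/\eps$. Declare $i$ to be \emph{due} in every $q_i$-th block, where $q_i=\lfloor L_i/B\rfloor-1$, with independent uniform offsets for different contents. A due content is \emph{pending} until it has been absent in some slot of the block. We use two rules:
\begin{itemize}
\item whenever an action raises $o_j$, evict pending contents of class $j$ before any others;
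\item at the end of a block, preload new copies of the contents that are still pending.
\end{itemize}
Any copy of $i$ held in the $q_i$ blocks after a due block was obtained no earlier than the start of that due block. Since $(q_i+1)B\le L_i$, it does not become stale. It remains to count the preloads at the ends of blocks.

Fix a block. Let $D_j$ be the number of due contents and $Z_j$ the number of misses in class $j$. Each miss lowers $o_j$, which is at most $d$, so the class has at least $Z_j-d$ evictions. If any of its contents is pending at the end, then each of these evictions removed a different pending content. The class therefore needs at most $(D_j-Z_j+d)^+$ preloads.

Since $L_i>B/\eps$ and $1/p_i\le\eps L_i$, we have $1/q_i\le(1+O(\eps))Br_i$. Thus
\[
\Var D_j\le\E D_j\le(1+O(\eps))B\rho_j .
\]
Also $\E Z_j=B\nu_j$. The conditional probability of a class-$j$ miss in a slot is a function of the core state after the action, and it lies in $[0,K^2\mu]$. A reset makes the future independent of the past. So two of these probabilities at distance $h$ have covariance at most $(K^2\mu)^2(1-1/T)^h$. Writing $Z_j$ as their sum plus a martingale gives
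\[
\sqrt{\Var Z_j}\le K^2\mu\sqrt{2BT}+\sqrt{BK^2\mu}.
\]
Since $B\mu\ge\Lambda$, it follows that
\[
\frac1B\,\E(D_j-Z_j+d)^+\le(\rho_j-\nu_j)^++O(\eps\rho_j)+O\big(K^2\mu/\sqrt\Lambda\big).
\]
There are at most $K$ classes, and $K^3/\sqrt\Lambda=\eps$. The total cost rate is therefore at most
\[
\nu_0+\sum_{j\ge1}\big(\nu_j+(\rho_j-\nu_j)^+\big)+O(\eps\mu)=\Psi+O(\eps\mu).
\]

Steps 6 and 7 show that $|\Psi-M'|=O(\eps\mu)$ and that our policy is within $O(\eps\mu)$ of $M'$. Undo Steps 3, 2 and 1, and apply Lemma~\ref{lem:lazy}. The number returned is $\Psi$ plus the miss rates of the dedicated and dropped contents. Finally, $K$, $T\mu$ and $b$ are exponential in a polynomial of $1/\eps$, and the core process has at most $(bT\mu+2)^{n_0}(K+1)^K$ states. This gives the stated running times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hit}}

\begin{proof}
It is enough to obtain relative error $O(\eps)$ for small $\eps$.

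\textsc{Case $(i)$:} $m\ge2\eps^{-4}$. Let $k$ be the largest index with $\sum_{i\le k}x_i\le(1-2\eps)m$. Either $k=n$ or this sum is at least $(1-3\eps)m$. Since \eqref{eq:phi} is solved greedily,
\[
\sum_{i\le k}p_ix_i\ge(1-3\eps)(1-\Phi(m))\ge(1-3\eps)H^* .
\]
Simulate a virtual cache for contents $1,\ldots,k$. Put $Y_i=1$ if $i$ is virtually present or $z_i<\eps$, and let $N=\sum_{i\le k}Y_i$. Then $\E N\le(1-2\eps)m/(1-\eps)\le(1-\eps)m$. Lemma~\ref{lem:var} gives $\Var N\le2m$, so $\Prob(N\ge m)\le\eps^2$.

Dedicate positions to the contents $i\le k$ with $z_i<\eps$. Keep any other content for its whole lifetime if the virtual cache admits it in a slot with $N<m$, and do not keep it otherwise. This respects the cache size. Such a content is admitted at rate at least $p_i(z_i-\eps^2)\ge(1-\eps)r_i$, so it is present with probability at least $(1-\eps)x_i$. Return this policy and the number $1-\Phi(m)$.

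\textsc{Case $(ii)$:} $m<2\eps^{-4}$. We may assume that $L=\max_iL_i\ge1$, so that $H^*\ge\max_ip_ix_i\ge p_n^2/2$. Fix an integer $\ell$. For $L_i>\ell$, replace the lifetime of each copy by an independent counter that starts at $\ell$ and falls by one with probability $\ell/L_i$ in each slot. The resulting life $\tau$ has mean $L_i$ and second moment at most $2L_i^2$. By Chernoff's bound, $\Prob(|\tau-L_i|>\eps L_i)\le2e^{-\Omega(\eps^2\ell)}$.

A policy for either model can be followed in the other by holding each copy until the simulated policy gives it up or it expires. If $|\tau-L_i|\le\eps L_i$, at least a fraction $1-\eps$ of its holding time is retained. By Cauchy--Schwarz, the complementary event loses $O(Le^{-\Omega(\eps^2\ell)})$ expected slots per fetch. There is at most one fetch per slot, so this loss is at most $\eps H^*$ for some $\ell=O(\eps^{-2}\log(L/(\eps p_n)))$. The modified model has at most $(n\ell+1)^{m+1}$ states. Solve it by linear programming \cite{Puterman}, return its value, and follow its optimal policy.
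\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\textsc{Proof Outline}:
\begin{itemize}
\item[1.] Each vertex of a graph becomes a very popular content, called a clock. Clocks of adjacent vertices can expire together much more often than other pairs.
\item[2.] One further content, the mediator, must be cached in advance if the brief absence of a clock is to be useful. Clocks that expire together share the cost of holding it.
\item[3.] Three terminal clocks run at slightly different speeds and are expensive to adjust. Any other clock can follow any one of them at negligible cost.
\item[4.] The optimal hit probability therefore determines the best partition of the graph among the terminals.
\end{itemize}

The notation of this subsection is local to it.

\subsubsection{The instance}

In the three-terminal cut problem, we are given a graph with terminals $0,1,2$. We must label the vertices with $0,1,2$, giving terminal $k$ the label $k$, so that as few edges as possible join different labels. This is NP-hard with unit edge weights \cite{Dahlhaus}.

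Replace each non-terminal of degree $D>4$ by a $D\times D$ grid, attaching its edges to different vertices of the top row. This preserves the optimum. Indeed, if some row has a single label, give that label to the whole grid; each attached edge that becomes cut is paid for by a previously cut edge in its column. Otherwise all $D$ rows contain cut edges, and any single label will do.

Next subdivide every edge twice, join the terminals by a triangle, and add isolated vertices until the number $N$ of vertices exceeds a large constant. The minimum cut grows by exactly three. Now each non-terminal has degree at most four and at most one terminal neighbour, and adjacent non-terminals have no common terminal neighbour. Number the vertices $0,\ldots,N-1$, and let $\mathrm{OPT}$ be the largest possible number of uncut edges. Asymptotic notation refers to $N\to\infty$.

Let $A=N^{10}$. Split $[A^2,2A^2]$ into $N^3$ equal parts. By Chebyshev's estimate, one part contains at least $N^2$ primes. If $P$ is its left end, these primes lie in $[P,(1+N^{-3})P]$. Assign distinct primes $\pi_v$ from this part to the vertices, and $\pi_e$ to the edges between non-terminals.

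For a terminal $v$, let $a_v=\pi_v^9$. For a non-terminal $v$, multiply $\pi_e^2$ over its edges $e$ to non-terminals, and multiply by $\pi_w$ if it has a terminal neighbour $w$. Then multiply by the power of $\pi_v$ that brings the number of prime factors to ten, and call the result $a_v$. Counting factors with multiplicity,
\begin{equation}\label{eq:lcm}
\lcm(a_v,a_w)\text{ has $18$ prime factors if $vw$ is an edge, and at least $19$ otherwise.}
\end{equation}
The least common multiple of any three of the $a_v$ has at least $19$ factors, since $\pi_v$ occurs to a higher power in $a_v$ than in the others. Set
\[
c=A^{-100},\quad\lambda=A^{-300},\quad\theta=cA^{-17},\quad U=A/\lambda,\quad U_k=(1+k\theta)U,\quad\omega=A^{-20}/\lambda .
\]
The cache has $N+1$ positions, and the contents are as follows.
\begin{itemize}
\item Each vertex $v$ has a \emph{clock} of popularity $p=\lambda/c$. Its lifetime is $L_v=a_vU_k$ if $v$ is terminal $k$, and $L_v=a_vU_2$ otherwise.
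\item The \emph{mediator} has popularity $(1-c)\lambda$ and lifetime $U$.
\item There are $1/\lambda-N/c-1$ \emph{fillers} of popularity $\lambda$ and one of popularity $c\lambda$. All have lifetime $1$.
\end{itemize}
The popularities sum to one, and $n=\Theta(A^{300})$. Also $A^{18}U\le L_v=O(A^{20}U)$, with $L_v=O(A^{18}U)$ for terminals. All lifetimes and the common denominator $A^{400}$ are $o(n^2)$.

Let $r_v=1/(L_v+1/p)$ and $\gamma_h=1-\ln(1+h)/h$, and define
\[
H_0=Np+\lambda-(1-c\gamma_1)\sum_vr_v,\qquad G=\frac{2c(\gamma_2-\gamma_1)}{P^{18}U}=\Theta\Big(\frac{c}{A^{36}U}\Big).
\]
We shall prove that
\begin{equation}\label{eq:main}
H^*=H_0+(\mathrm{OPT}+o(1))\,G .
\end{equation}
Since $G=\Theta(A^{-437})$, we have $n^{-2}=o(G)$. The instance, and sufficiently precise values of $H_0$ and $G$, can be computed in polynomial time. So \eqref{eq:main} proves the theorem.

\subsubsection{An expression for the hit probability}

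Consider an ordinary policy with hit probability $H$ and miss rate $\mu_v$ on clock $v$. Let $B_t$ indicate that the mediator is present in slot $t$, and $O_t$ that some clock is absent. The cache holds at most one filler, namely one fetched in the previous slot. It has room for that filler only if $1-B_t+B_tO_t=1$. The conditional probability of a hit on the mediator or a filler is therefore at most
\[
(1-c)\lambda B_t+\lambda(1-B_t+B_tO_t)=\lambda+\lambda B_t(O_t-c).
\]
Call $\lambda B_t(O_t-c)$ the \emph{profit} in slot $t$, and let $\Pi$ be its rate. Then
\begin{equation}\label{eq:profit}
H\le Np+\lambda-\sum_v\mu_v+\Pi .
\end{equation}
A request is a missed filler of popularity $\lambda$, except with probability $O(Np)$. So if the policy keeps every missed filler for which it has room, \eqref{eq:profit} is an equality up to $O(Np\lambda)=o(G)$.

\subsubsection{The lower bound in \eqref{eq:main}}

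Take an optimal labelling $k(v)$. For each label $k$, choose an independent offset $t_k$ uniformly modulo $U_k\prod_va_v$. For each integer $j$, the clocks with label $k$ and $a_v\mid j$, if there are any, form a \emph{meeting} in slot $t_k+jU_k$.

Discard clock $v$ exactly $v\omega$ slots after each of its meetings, and keep it whenever it is missed. Its discards are $a_vU_{k(v)}\le L_v$ slots apart, so it has at most one miss per meeting. Its meetings have rate
\[
\frac1{a_vU_{k(v)}}=r_v+O\Big(\frac{\theta}{A^{20}U}+\frac1{pL_v^2}\Big)=r_v+O(G/A),
\]
where the first error term arises only for non-terminals.

Call a meeting \emph{good} if it has $h\le2$ members and no other meeting lies within $3/\lambda$ slots. Keep the mediator if it is requested in the $\lfloor\ln(1+h)/\lambda\rfloor$ slots before a good meeting, and discard it $N\omega$ slots after that meeting. Do not keep it at other times. Keep fillers whenever there is room.

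Up to relative errors $O(c)$, the mediator is present at a good meeting with probability $h/(h+1)$, and it is held for $(\ln(1+h)-h/(h+1))/\lambda$ expected slots beforehand. Each member is absent for $(1-(1-p)^\omega)/p$ expected slots among the $\omega$ slots following its discard. These intervals are disjoint, and $p\omega=A^{80}$. The expected profit of the meeting is thus at least
\[
c\,\frac{h^2}{h+1}-c\Big(\ln(1+h)-\frac h{h+1}\Big)-O(cNA^{-20})=ch\gamma_h-O(cNA^{-20}).
\]
The main term amounts to $c\gamma_1$ for each member, plus $2c(\gamma_2-\gamma_1)$ if there are two. Meetings have rate at most $N/(A^{18}U)$, so the error terms contribute $o(G)$.

By \eqref{eq:lcm}, the ends of an uncut edge meet at rate $(1-O(N^{-3}))/(P^{18}U)$. Meetings with three or more members have rate at most $N^3/(P^{19}U)$. Two clocks with different labels have independent offsets, so their meetings come within $3/\lambda$ slots of each other at rate $O(1/(\lambda P^{18}U^2))$. Meetings that are not good therefore have rate $O(N^3/(AP^{18}U))$. Each would be credited with $O(N^2c)$ for its members and pairs, so omitting them loses $O(N^5G/A)=o(G)$. Hence
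\[
\Pi\ge c\gamma_1\sum_vr_v+(\mathrm{OPT}-o(1))G,\qquad\sum_v\mu_v\le\sum_vr_v+o(G).
\]
The near-equality in \eqref{eq:profit} gives the lower bound.

\subsubsection{Cycles of an optimal policy}

Now fix an optimal ordinary policy with finitely many states. Put $\Delta_v=\mu_v-r_v\ge0$ and $\Delta=\sum_v\Delta_v$.

A miss on clock $v$ in slot $t$ opens a \emph{cycle} with \emph{deadline} $t+L_v$. The copy is held for $L_v-e$ slots, where $0\le e\le L_v$. The clock is then absent for $w$ slots, the last of which is its next miss. Given the past at the start of the absence, $w$ is geometric with mean $1/p$. The next deadline comes $L_v-e+w$ slots after this one. Call $e+w$ the \emph{slip} of the cycle.

The cycles of $v$ fill the time axis, so $e$ accumulates at rate $\mu_v(L_v+1/p)-1=\Delta_v/r_v\le2L_v\Delta_v$. The slip of $v$ therefore accumulates at rate
\begin{equation}\label{eq:slip}
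\sigma_v=\frac{\Delta_v}{r_v}+\frac{\mu_v}{p}\le3L_v\Delta_v+cA^{-19}.
\end{equation}

The \emph{income} of a cycle is $\lambda$ times the number of its absent slots in which the mediator is present. Given the past at the start of the absence, its expectation is at most $\lambda/p=c$. Cycles with $e>\omega$ have rate at most $\sum_v2L_v\Delta_v/\omega$. Their income has rate $O(cA^{41})\Delta=o(1)\Delta$. We set this income aside.

Let $R=2/\lambda$, and call two deadlines \emph{near} if they differ by at most $R$. For a cycle with deadline $d$, let $h$ be the number of cycles with deadlines near $d$, including itself. Put $b=d-\omega$. Charge the cycle $c\lambda B_t/h$ for each of the $R$ slots $t$ preceding $b$. The cycles charged for a given slot have pairwise near deadlines, so their charges total at most $c\lambda B_t$. Hence the total profit is at most the total income minus the total charges.

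Condition on the past at slot $b-R$. All lifetimes of clocks exceed $2R+\omega$, so this past determines both the existence of the cycle and $h$. If $e\le\omega$, the absence begins after slot $b$. If also $B_b=0$, income requires a request for the mediator in slots $b,\ldots,d$ or during the absence. This has probability at most $\lambda(\omega+1)+c$, and the remaining absence then has mean at most $1/p$. The expected income that has not been set aside is thus at most $c\,\E B_b+O(cA^{-20})$.

Write $z=1-\E B_b$. The mediator can enter the cache only when it is requested, so $1-\E B_{b-j}\le z(1-\lambda)^{-j}$. If $h\le6$, then $J=\lfloor\ln(1+h)/\lambda\rfloor\le R$, and
\[
\E B_b-\frac\lambda h\sum_{j=1}^J\E B_{b-j}\le1-z-\frac{\lambda J}{h}+\frac zh\big((1-\lambda)^{-J}-1\big)=\gamma_h+O(\lambda).
\]
For $h>6$ we use $\E B_b\le1$ instead. The function $\gamma_h=1-\int_0^1(1+hx)^{-1}dx$ is concave in $h$ and is less than one. Also $\gamma_1+5(\gamma_2-\gamma_1)>1$. In all cases, therefore, the expected income minus charge is at most $c\gamma_1+O(cA^{-20})$ plus the \emph{bonus}
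\[
c\min\{1,\,(h-1)(\gamma_2-\gamma_1)\}.
\]
Cycles have rate $\sum_vr_v+\Delta$, and $cA^{-20}\sum_vr_v=o(G)$. If $\Gamma$ is the rate of the bonuses, \eqref{eq:profit} yields
\begin{equation}\label{eq:upper}
H^*\le H_0-(1-o(1))\Delta+\Gamma+o(G).
\end{equation}

\subsubsection{The upper bound in \eqref{eq:main}}

It remains to prove that
\begin{equation}\label{eq:bonus}
\Gamma\le(\mathrm{OPT}+o(1))G+o(1)\Delta .
\end{equation}
Assign the slip and the bonus of each cycle to its deadline. Within any interval, the deadlines of $v$ differ from consecutive terms of a progression with step $L_v$ by at most the slip of $v$ in that interval.

Divide time into \emph{frames} of $Z=A^{37}U$ slots. Call a frame \emph{quiet} if its total slip is at most $1/\lambda$. A frame with slip $S>1/\lambda$ contains at most $N+(NZ+S)/(A^{18}U)=O(NA^{19}\lambda S)$ deadlines. By \eqref{eq:slip}, the bonuses in such frames have rate
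\[
O(cNA^{19}\lambda)\sum_v\sigma_v=O(cNA^{40})\Delta+O(c^2N^2\lambda)=o(1)\Delta+o(G).
\]

Consider a quiet frame, and let $\phi_v$ be the first deadline of $v$ in it, if there is one. Since $\theta Z=o(1/\lambda)$, the deadlines of $v$ lie within $2/\lambda$ of the points $\phi_v+ja_vU$, $j=0,1,\ldots$. In particular, no two of them are near. A near pair of deadlines of $v$ and $w$ gives
\[
|\phi_v-\phi_w+(ja_v-j'a_w)U|\le6/\lambda .
\]
Thus $\phi_v$ and $\phi_w$ are within $6/\lambda$ of each other modulo $U$, in which case we say that $v$ and $w$ \emph{agree}. Moreover, the integer $ja_v-j'a_w$ is the same for all their near pairs. They therefore have at most $2+Z/(U\lcm(a_v,a_w))$ near pairs.

Each near pair contributes at most $2c(\gamma_2-\gamma_1)$ to the bonuses. At most $2N$ deadlines lie within $R$ slots of an end of the frame, and each has bonus at most $c$. By \eqref{eq:lcm}, the total bonus in a quiet frame is at most
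\begin{equation}\label{eq:frame}
ZG\cdot|\{\text{edges whose ends agree}\}|+O(cN^2).
\end{equation}
The last term is $o(ZG)$, because $ZG=\Theta(cA)$.

If no path of agreeing edges joins two terminals, some labelling leaves all these edges uncut. There are then at most $\mathrm{OPT}$ of them. Call the other quiet frames \emph{critical}. In a critical frame, two terminals have deadlines within $6N/\lambda\le\xi U$ of each other modulo $U$, where $\xi=N^{-3}$. We show that critical frames contribute little.

Group the frames into \emph{epochs} of $U/\theta$ slots. Suppose that the total slip of the terminals in an epoch is at most $\xi U$. Then there are numbers $\psi_k$ such that each deadline $d$ of terminal $k$ in the epoch is within $\xi U$ of $\psi_k+jU_k$ for an integer $j$. With $\theta_k=k\theta/(1+k\theta)$, we have $jU_k\equiv\theta_k\,jU_k\pmod U$. So if $d$ lies in the frame starting in slot $t$,
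\[
d\equiv(1-\theta_k)\psi_k+\theta_kt+O(\xi U)\pmod U .
\]
That frame can be critical only if, for some terminals $k\ne l$, the number $(\theta_k-\theta_l)t$ lies in a fixed interval of length $O(\xi U)$ modulo $U$. We have $\theta/2\le|\theta_k-\theta_l|\le2\theta$. Over the epoch, this number moves by between $U/2$ and $2U$, in equal steps of size $o(\xi U)$. Hence only a fraction $O(\xi)$ of the frames in the epoch are critical.

By Markov's inequality and \eqref{eq:slip}, the remaining epochs make up an expected fraction at most
\[
\frac{\sigma_0+\sigma_1+\sigma_2}{\xi\theta}=O\Big(\frac{N^3A^{35}U}{c}\Big)\Delta+O(N^3A^{-2}).
\]
A critical frame has bonus $O(N^2ZG)$ by \eqref{eq:frame}. The bonuses in critical frames therefore have rate
\[
O(G/N)+O(N^5/A)\Delta+O(N^5A^{-2})G=o(G)+o(1)\Delta .
\]
This proves \eqref{eq:bonus}. Together with \eqref{eq:upper} and $\Delta\ge0$, it gives the upper bound in \eqref{eq:main}, and hence the theorem.\hfill$\square$

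\begin{proof}[Proof of Corollary~\ref{cor:policy}]
In \eqref{eq:acoe}, the cost of moving to an admissible state lies between $0$ and $m$. So any two values of $W$ differ by at most $m$. Telescoping shows that every policy has at least $tM^*-m$ expected misses in $t$ slots. It also shows, with Lemma~\ref{lem:lazy}, that some policy has at most $tM^*+m$. Given an algorithm as in the corollary, simulate it for polynomially many slots and average polynomially many independent runs. With high probability, this estimates $M^*$ within $n^{-2}$. Theorem~\ref{thm:hard} then gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Under independent requests with known popularities, freshness constraints turn a caching problem that is solved by sorting into a strongly NP-hard one. The hardness concerns only very fine accuracy. Any fixed relative error in the miss probability can be achieved in polynomial time, with an exponent that does not depend on the error and without enlarging the cache.

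The function $f$ in Theorem~\ref{thm:miss} is far too large for direct use, and we have not evaluated the policies numerically. It would be useful to reduce $f$, and to make the exponent in Theorem~\ref{thm:hit} independent of $\eps$. Our reduction relies on unequal freshness specifications, so it leaves open the exact complexity when all contents share one.

\end{document}
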